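# A Square-Root Threshold for Top-$k$ Training under Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A reranker for retrieval-augmented generation should ideally maximize the likelihood of a mixture over all $m$ candidate documents, but training can afford to evaluate only $k$ of them. Gong, Sun and Li (2026) bound the convergence of hybrid-gradient training on this dense objective up to a residual term. We determine how much error is unavoidable. In our model the language model is a frozen black box, the data distribution is arbitrary, and each of $T$ training pairs receives at most $k<m$ evaluations in total. The learner competes with mixtures of $N\ge m$ given routers. For $T$ at least a constant times $(m\log N)^2$, the minimax excess log loss is
$$-\log\left(1-e^{-\Theta(k\min\{k,\log T\}/m)}\right).$$
With unlimited data, the best guaranteed perplexity ratio is therefore $\Theta(m/k^2)$ for $k\le\sqrt m$, and the excess loss is $e^{-\Theta(k^2/m)}$ once $k$ exceeds a constant times $\sqrt m$. For $k=3$ and $m=32$, the ratio lies between $8$ and $8.39$. The lower bound covers all adaptive algorithms. The matching algorithm gives negative weight to some of the documents it evaluates.

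## 1 Introduction

A retrieval-augmented generation (RAG) system has a *router*, which maps a query $x$ to a probability vector $p(x)$ over $m$ documents, and a frozen language model. Given document $i$, the model assigns likelihood $h_i=p_{\rm LM}(y\mid x,i)$ to the target $y$. The dense training objective is
$$F(p)=-\mathbb E\log\sum_{i=1}^m p_i(x)\,h_i. \tag{1}$$
Each $h_i$ costs a forward pass, so practical methods evaluate only $k$ documents per training pair.

Gong, Sun and Li (2026) treat (1) as the true objective. They replace it with a surrogate defined on random $k$-subsets, and train with a combination of policy and supervised gradients. Their Theorem 4.1 bounds the average of $\|\nabla F\|^2$ by $O(1/\sqrt T)$ plus a term that does not decay. Part of that term remains even when the surrogate gradient is unbiased. It comes from a truncation bias, which they bound by a multiple of $(m-k)(e^{-\gamma_{\min}}+e^{-\gamma_{\min}/\tau})$, where $\gamma_{\min}$ is a logit margin and $\tau$ is a temperature.

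This leaves open whether the residual error comes from the surrogate or from the budget $k$ itself. A gradient bound also cannot tell us how much likelihood is lost, because a saturated softmax has small gradients even when it ignores the best documents. We therefore study the excess loss in (1), minimized over all training algorithms.

One might expect the answer to depend on $k/m$, the chance that a random subset contains the best document. It depends instead on $k^2/m$. Comparisons among $k$ documents, averaged over many pairs, give information about roughly the top $1/k^2$ fraction of the ranking. Using all of this information requires exponentially many pairs in $k$. With $T$ pairs, $k^2$ is replaced by $k\min\{k,\log T\}$.

**Contributions.** Under the black-box, fixed-budget model of Section 4, we characterize the minimax excess loss for every $k<m$ and all $T\gtrsim(m\log N)^2$, where $N$ is the number of reference routers. Our main construction gives $\lfloor m/(8k^2)\rfloor$ data distributions that agree exactly on every set of $k$ documents. With probability arbitrarily close to one, each places the best document in its own group, and the groups are disjoint. We match the resulting lower bound with a signed estimator of the posterior over documents. For unlimited data we obtain explicit constants, the leading constant in the exponent when $\sqrt{m\log m}\ll k\ll m$, and an asymptotically exact answer for $k=3$.

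## 2 Related Work

**Top-$k$ training and nested expectations.** RAG is usually trained by truncating (1) (Lewis et al., 2020). Recent methods randomize the selected subset (Gong et al., 2026; Zhao et al., 2026). Importance-weighted bounds (Burda et al., 2016) and extrapolation (He and Kasiviswanathan, 2023) reduce the bias of such nested objectives polynomially in the number of inner samples. Their constants depend on moments or derivatives that are not uniformly bounded for log loss. SUMO (Luo et al., 2020) removes the bias, but has no fixed evaluation budget. Hu et al. (2020) prove lower bounds for an oracle with a prescribed bias. Our lower bounds restrict only the number of evaluations.

**Limited advice and incomplete votes.** A few observed experts per round suffice to compete with the best single expert under bounded losses (Seldin et al., 2013; Saad and Blanchard, 2021). Our comparator is a mixture, whose loss is never observed. In voting, Bentert and Skowron (2020) and Halpern et al. (2024) determine which positional scores can be computed from rankings of $k$ candidates. These are the polynomials of degree below $k$ in the rank, and our estimator uses this fact. Halpern et al. also construct indistinguishable profiles whose first-place probabilities differ by $2^{-(m-2)}$. Our construction makes this gap nearly one, for groups of $8k^2$ items and for many profiles at once.

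**Bounded indistinguishability.** The scale $e^{-k^2/m}$ is known from approximate inclusion–exclusion and polynomial approximation of OR (Linial and Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). Its dual form concerns *pairs* of distributions with equal or nearly equal $k$-wise marginals (Bogdanov et al., 2016, 2019; Huang and Viola, 2019). The pairs in Appendix B.4 are versions of these known objects, which we derive in the form we need. Our use of Markov's inequality also comes from this literature. However, a pair of instances cannot force excess loss above $\log 2$, since the learner can average their two optimal routers. The bound $\log(m/k^2)$ needs the new construction in Lemma B.3.

## 3 Objective and Signed Gradients

Fix a training pair, and let
$$q_i=\frac{p_ih_i}{\langle p,h\rangle}$$
be the posterior over documents. The gradient of the loss with respect to the router's logits is $p-q$. We cannot estimate $q$ without bias. We will instead estimate a probability vector that dominates a fixed multiple of $q$. Proofs for this section are in Appendix A.

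### 3.1 A Polynomial Distribution on Ranks

For $1\le s\le n$, define
$$\rho_{n,s}=\prod_{l=0}^{s-1}\frac{n-1-l}{n+l}.$$
Let $K_{n,s}$ be the orthogonal projection of the indicator $\mathbf 1_0$ onto the polynomials of degree less than $s$, in $\ell_2(\{0,\dots,n-1\})$.

**Lemma 3.1.** *We have $K_{n,s}(0)=\|K_{n,s}\|_2^2=1-\rho_{n,s}$ and $\|\mathbf 1_0-K_{n,s}\|_2^2=\rho_{n,s}\le e^{-s^2/n}$.*

For $1\le r\le n$ and $s=\lceil r/2\rceil$, the polynomial
$$Q=K_{n,s}^2/\|K_{n,s}\|_2^2 \tag{2}$$
is thus a probability mass function of degree less than $r$. It satisfies $Q(0)=1-\rho_{n,s}\ge1-e^{-r^2/(4n)}$.

### 3.2 Sampling and Signed Weights

Partition the documents into $n$ nonempty blocks. Let $r\le n$, and let $Q$ be any polynomial of degree less than $r$ that is a probability mass function on $\{0,\dots,n-1\}$. Write $\Delta$ for the forward difference operator. The estimator works as follows.

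1. Draw $r$ distinct blocks in uniformly random order, and evaluate their documents.
2. Give document $i$ the key $E_i/(p_ih_i)$, where the $E_i$ are independent standard exponentials. The key of a block is the smallest key in it.
3. Let $i^*$ be the document with the smallest key in the first block. Let $R\in\{0,\dots,r-1\}$ be the largest integer such that blocks $2,\dots,R+1$ all have smaller keys than the first block.
4. Return $i^*$ and the weight
$$W=n\sum_{a=0}^{R}\binom{n-1}{a}\Delta^aQ(0).$$

**Lemma 3.2.** *The vector $\tilde q=\mathbb E[We_{i^*}]$ is a probability vector, and $\tilde q_i\ge Q(0)q_i$ for every $i$. Moreover, $|W|\le V:=256^r$.*

With singleton blocks and $r=k\le\sqrt m$, the factor $Q(0)$ in (2) has order $k^2/m$. A rule that returns a probability vector on the evaluated documents cannot guarantee a factor above $k/m$, which is its chance of finding a single dominant document at a random position. The improvement therefore depends on allowing negative weights.

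### 3.3 Training Procedure

Let $\Pi$ be a class of at most $N$ routers. We combine the estimator with exponentiated gradient updates (Helmbold et al., 1998).

> **Algorithm 1: Training with signed posterior weights**
>
> Set $\gamma=(2V^2m\log N/T)^{1/3}$ and $\eta=\gamma^2/(2V^2m)$. Let $w_1$ be uniform on $\Pi$.
>
> For $t=1,\dots,T$:
> 1. Form the router $p_t=(1-\gamma)\sum_\pi w_t(\pi)\pi+(\gamma/m)\mathbf 1$.
> 2. Run the estimator on pair $t$ with $p=p_t(x_t)$, obtaining $(i^*,W)$.
> 3. Set $g_t(\pi)=W\pi_{i^*}(x_t)/p_{t,i^*}(x_t)$ and $w_{t+1}(\pi)\propto w_t(\pi)e^{\eta g_t(\pi)}$.
>
> Return $\hat p=\frac1T\sum_tp_t$.

## 4 Convergence Guarantees and Lower Bounds

We now state the model and the main results. Proofs are in Appendix B, and logarithms are natural unless a base is shown.

**Assumption 1 (Black-box data).** The triples $(x_t,y_t,h_t)$ are i.i.d. from an arbitrary unknown distribution with $h\in(0,1]^m$ and $\mathbb E\log(1/h_i)<\infty$ for all $i$.

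**Assumption 2 (Evaluation budget).** The learner sees all pairs $(x_t,y_t)$ and reads at most $k$ coordinates of each $h_t$ over the whole of training. It may be randomized, adaptive and computationally unbounded. It may return to earlier pairs and may output any router.

**Assumption 3 (Reference class).** The learner is given a class $\Pi$ of at most $N$ routers, where $N\ge m$. It competes with $F^*=\min_{p\in\operatorname{conv}\Pi}F(p)$.

A single pass of the algorithm of Gong et al. satisfies Assumption 2 for every choice of its hyperparameters. For fixed $N$, define
$$\mathcal E_T(m,k)=\sup_{\Pi}\ \inf_{\text{learner}}\ \sup_{\text{distribution}}\ \big(\mathbb EF(\hat p)-F^*\big).$$
This is nonincreasing in $T$, and we call its limit $\mathcal E_\infty(m,k)$. The corresponding perplexity ratio per target is $e^{\mathcal E_T}$. Let $\Lambda(z)=-\log(1-e^{-z})$.

**Theorem 4.1 (Minimax excess loss).** *There are absolute constants $c,C,C_0>0$ with the following property. Under Assumptions 1–3, for all $1\le k<m$ and $T\ge C_0(m\log N)^2$,*
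$$\Lambda(C\kappa)\le\mathcal E_T(m,k)\le\Lambda(c\kappa),\qquad \kappa=\frac{k\min\{k,\log T\}}{m}.$$
*Algorithm 1 attains the upper bound. The lower bound holds for all $T\ge m$, even when the reference routers ignore $x$.*

The theorem has three regimes.

| Regime | Minimax excess loss |
|---|---|
| $\kappa\le1$ | $\log\dfrac{m}{k\min\{k,\log T\}}+O(1)$ |
| $\kappa$ large and $\log T\le k$ | $T^{-\Theta(k/m)}$ |
| $\kappa$ large and $\log T\ge k$ | $e^{-\Theta(k^2/m)}$ |

In the middle regime, the fraction $k/m$ sets the exponent of the convergence rate. With unlimited data we can be more precise.

**Theorem 4.2 (Error floor).** *Under Assumptions 1–3, for all $1\le k<m$,*
$$\left\lfloor\frac{m}{8k^2}\right\rfloor\le e^{\mathcal E_\infty(m,k)}\le\frac1{1-\rho_{m,\lceil k/2\rceil}}\le1+\frac{4m}{k^2}, \tag{3}$$
$$\frac1{11}\sqrt{\frac{\rho_{m,k}}{m+1}}\le\mathcal E_\infty(m,k)\le m\sqrt{\rho_{m,k}}. \tag{4}$$
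*In particular, $\mathcal E_\infty(m,k)=\exp(-(\tfrac12+o(1))k^2/m)$ when $k^2/(m\log m)\to\infty$ and $k/m\to0$.*

The same construction limits guarantees stated in terms of gradients.

**Corollary 4.3 (Stationarity).** *Let $m\ge16k^2$. There are a softmax router with one parameter in a compact interval and two finitely supported data distributions such that the following holds. Under each distribution, $F$ has a stationary point in the interval. For every $T$, any learner that satisfies Assumption 2 and returns a point $\hat\theta$ of the interval has $\mathbb EF'(\hat\theta)^2\ge1/5$ under one of the two distributions.*

Thus, when no margin is assumed and $k\le\sqrt m/4$, no surrogate or gradient estimator removes the non-decaying term from a stationarity bound for $F$.

## 5 Document Selection with Three Evaluations

The RAG experiments of Gong et al. use $k=3$ and $m\in\{8,16,32\}$. For this budget the upper bound in (3) is nearly exact, as we prove in Appendix C.

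**Proposition 5.1.** *Under Assumptions 1–3, for every $m\ge4$,*
$$\frac m4\le e^{\mathcal E_\infty(m,3)}\le\frac{m(m+1)}{4m-2}.$$

| Pool size $m$ | 8 | 16 | 32 |
|---|---|---|---|
| Unavoidable worst-case perplexity ratio | 2 | 4 | 8 |
| Guarantee of Algorithm 1 as $T\to\infty$ | 2.40 | 4.39 | 8.39 |

These are worst-case values, and the instances behind them have extremely widely spread likelihoods. They are not predictions for any benchmark.

## 6 Conclusion and Limitations

Under a black-box budget of $k$ evaluations per pair, the minimax error floor for the dense log loss tends to zero exactly when $k^2/m\to\infty$. Below this threshold, the optimal perplexity ratio has order $m/k^2$.

The results have three main limitations. First, the lower bounds need not hold if the mixture is well specified, or if repeated epochs eventually evaluate every document of a pair. Second, Algorithm 1 returns a mixture of routers, runs in time linear in $N$, and has large constants. We have not tested it experimentally. Third, the constants in (3) differ by a factor of 32. Proposition 5.1 gives the sharp constant for $k=3$, and the general constant remains open.

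## Appendix A Method

### A.1 Proof of Lemma 3.1

The discrete Chebyshev polynomials
$$t_j(u)=j!\,\Delta^j\left[\binom uj\binom{u-n}j\right],\qquad 0\le j<n,$$
have degree $j$ and are orthogonal on $\{0,\dots,n-1\}$. Their squared norms are $n\prod_{l=1}^j(n^2-l^2)/(2j+1)$ (Szegő, 1975, §2.8). The definition gives $|t_j(0)|=\prod_{l=1}^j(n-l)$. With $\rho_{n,0}=1$, it follows that
$$\frac{t_j(0)^2}{\|t_j\|_2^2}=\frac{2j+1}{n}\prod_{l=1}^j\frac{n-l}{n+l}=\rho_{n,j}-\rho_{n,j+1}.$$
Summing over $j<s$ gives $K_{n,s}(0)=1-\rho_{n,s}$. The two norm identities hold because $K_{n,s}$ is an orthogonal projection of $\mathbf 1_0$. Finally, $(1-z)/(1+z)\le e^{-2z}$ for $z\in[0,1]$, so
$$\rho_{n,s}=\left(1-\frac sn\right)\prod_{l=1}^{s-1}\frac{n-l}{n+l}\le e^{-s/n-s(s-1)/n}=e^{-s^2/n}.\qquad\square$$

### A.2 Proof of Lemma 3.2

**Expectation.** Assign keys to all $m$ documents and condition on them. Rank the blocks $0,\dots,n-1$ by increasing key. The first sampled block has rank $u$ with probability $1/n$. Given this, $\Pr(R\ge a)=\binom ua/\binom{n-1}a$ for $a<r$. Newton's formula gives
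$$\mathbb E\big[W\mathbf 1\{\text{first block has rank }u\}\big]=\sum_{a<r}\binom ua\Delta^aQ(0)=Q(u).$$
The conditional mean of $We_{i^*}$ is therefore a probability vector, and it puts mass $Q(0)$ on the document with the smallest key overall. The keys are independent exponentials with rates $p_ih_i$, so that document is $i$ with probability $q_i$. Hence $\tilde q_i\ge Q(0)q_i$.

**Magnitude.** Let $d=\lfloor n/r\rfloor\ge n/(2r)$. The $d$ progressions $u_0+\{0,d,\dots,(r-1)d\}$ with $0\le u_0<d$ are disjoint subsets of $\{0,\dots,n-1\}$. One of them has $Q$-mass at most $1/d$. For this $u_0$, the differences with step $d$ satisfy $|\Delta_d^aQ(u_0)|\le2^a/d$ for $a<r$, and
$$Q(z)=\sum_{a<r}\Delta_d^aQ(u_0)\binom{(z-u_0)/d}{a}.$$
If $z\in\mathbb C$ is within distance $n$ of $[0,n-1]$, then $|z-u_0|/d\le4r$. Each binomial coefficient then has modulus at most $\binom{4r+a-1}a\le2^{5r-2}$, so $|Q(z)|\le r64^r/n$.

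Cauchy's estimate now gives $|Q^{(a)}|\le a!\,r64^r/n^{a+1}$ on $[0,n-1]$. Since $\Delta^aQ(0)=Q^{(a)}(\xi)$ for some $\xi\in[0,a]$, we obtain $n\binom{n-1}a|\Delta^aQ(0)|\le r64^r$. Thus $|W|\le r^264^r\le256^r$. $\square$

## Appendix B Convergence Analysis

### B.1 Problem Setup

In all lower bounds, $(x,y)$ is constant and $\Pi$ consists of the $m$ routers that always choose one fixed document. A router is then a point of the simplex, and an instance is a finitely supported distribution of $h$. Excess losses are nonnegative.

A *$k$-query test* is a function $A$ equal to the expected output of a randomized procedure that adaptively reads at most $k$ coordinates of its input and returns a value in $[-1,1]$. For a signed measure $\psi$, let $\|\psi\|$ be its total variation norm, which is its $\ell_1$ norm on a finite set. Define
$$\|\psi\|_{(k)}=\sup_A\left|\int A\,d\psi\right|.$$
For any learner and any function $\varphi$ of its output with values in $[-1,1]$,
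$$|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le T\|P-P'\|_{(k)}. \tag{5}$$
To see this, change the distribution of the samples one at a time. With all other samples fixed, the expected value of $\varphi$ is a $k$-query test of the remaining sample.

### B.2 Lemmas

The first lemma uses the expected-ratio criterion for log-optimality (Bell and Cover, 1980).

**Lemma B.1 (Training guarantee).** *If $\gamma\le1/2$, Algorithm 1 satisfies $\mathbb EF(\hat p)-F^*\le\log(1/Q(0))+4\gamma$.*

*Proof.* Put $\bar\pi_t=\sum_\pi w_t(\pi)\pi$ and suppress the argument $x_t$. We have $p_{t,i}\ge\gamma/m$ and $\bar\pi_{t,i}/p_{t,i}\le1/(1-\gamma)\le1+2\gamma\le2$. Hence $\eta|g_t|\le1$ and
$$\langle w_t,g_t^2\rangle\le V^2\bar\pi_{t,i^*}/p_{t,i^*}^2\le2V^2m/\gamma.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\log\langle w_t,e^{\eta g_t}\rangle\le\eta\langle w_t,g_t\rangle+\eta^2\langle w_t,g_t^2\rangle$. Summing over $t$ and telescoping gives, for each $\pi\in\Pi$,
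$$\frac1T\sum_t\big(g_t(\pi)-\langle w_t,g_t\rangle\big)\le\frac{\log N}{\eta T}+\frac{2\eta V^2m}{\gamma}=2\gamma.$$
By linearity, the same holds for $\pi\in\operatorname{conv}\Pi$.

Condition on the past and on sample $t$. Lemma 3.2 gives
$$\mathbb Eg_t(\pi)=\sum_i\frac{\tilde q_i\pi_i}{p_{t,i}}\ge Q(0)\frac{\langle\pi,h_t\rangle}{\langle p_t,h_t\rangle},\qquad \mathbb E\langle w_t,g_t\rangle=\sum_i\frac{\tilde q_i\bar\pi_{t,i}}{p_{t,i}}\le1+2\gamma.$$
The router $p_t$ is independent of sample $t$. Convexity of $F$ and Jensen's inequality therefore give
$$\mathbb EF(\hat p)-F(\pi)\le\log\left(\frac1T\sum_t\mathbb E\frac{\langle\pi,h_t\rangle}{\langle p_t,h_t\rangle}\right)\le\log\frac{1+4\gamma}{Q(0)}.\qquad\square$$

For the next two lemmas, fix an integer $1\le r\le k$ and set
$$(\beta,\zeta)=\begin{cases}(4k^2,\ 0)&\text{if }r=k,\\(44kr,\ 2^{-r})&\text{if }r<k.\end{cases}$$
For $S\subseteq[m]$, let $b_{S,t}\in\{0,1\}^m$ have independent Bernoulli($t$) coordinates on $S$ and zeros elsewhere.

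**Lemma B.2 (Extrapolation).** *For each $1\le s\le r$ there is a nonzero signed measure $\nu$ on $[0,1]$, of total mass zero and with $\|\nu\|\le\beta^s/(2s)!$, that has the following property. For every $k$-query test $A$ on $\{0,1\}^m$ and every $S$, the polynomial $f(t)=\mathbb EA(b_{S,t})=\sum_{j\le k}a_jt^j$ satisfies*
$$\left|a_s-\int f\,d\nu\right|\le\zeta\|\nu\|.$$

*Proof.* Let $t_0=1$ if $r=k$, and $t_0=r/(4ek)$ otherwise. In both cases $4r^2/t_0\le\beta$.

V. A. Markov's inequality (Rivlin, 1990) states that a polynomial $u$ of degree at most $r$ satisfies
$$\max_{[-1,1]}|u^{(s)}|\le\frac{\prod_{j=0}^{s-1}(r^2-j^2)}{1\cdot3\cdots(2s-1)}\max_{[-1,1]}|u|.$$
After rescaling, the functional $u\mapsto u^{(s)}(0)/s!$ on these polynomials has norm at most $(4r^2/t_0)^s/(2s)!$ with respect to the supremum norm on $[0,t_0]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[0,t_0]$ of the same norm. The functional vanishes on constants, so $\nu$ has mass zero. This proves the case $r=k$.

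Now let $r<k$. Induction on the depth of a decision tree, followed by averaging over its randomness, gives
$$|f(z)|\le(|z|+|1-z|)^k\le e^{2k|z|}\qquad(z\in\mathbb C).$$
Cauchy's estimate at radius $j/(2k)$ gives $|a_j|\le(2ek/j)^j$. So $|a_j|t_0^j\le2^{-j}$ for $j>r$, and $f$ is within $2^{-r}$ of its degree-$r$ truncation on $[0,t_0]$. The integral of that truncation against $\nu$ is $a_s$. $\square$

The next lemma is the main construction. We raise one document of a chosen group above all the others. By Lemma B.2, the effect of this change on $k$-query tests can be cancelled by a signed correction. Random signs allow a single background distribution to absorb the correction for any of the groups. The correction may create new top documents, so we repeat the step at the next level.

**Lemma B.3 (Many indistinguishable winners).** *Let $n=2\beta\le m$ and $M=\lfloor m/n\rfloor$. Let $G_1,\dots,G_M\subseteq[m]$ be disjoint sets of size $n$. For every integer $L\ge1$ there are distributions $P_0,\dots,P_M$ on $\{0,\dots,L\}^m$ such that, for each $j\ge1$:*

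*(a) $\|P_j-P_0\|_{(k)}\le\zeta/2$.*

*(b) $P_j=\frac L{L+1}P_j'+\frac1{L+1}P_j''$ for some distributions $P'_j$ and $P''_j$. Under $P_j'$, the largest coordinate is unique and its index is uniform on $G_j$.*

*Proof.* For $1\le\ell\le L$, define two kinds of stochastic matrices on $\{0,\dots,L\}^m$. Superscripts denote levels.

- $U_j^\ell$ sets one uniformly chosen coordinate in $G_j$ to $\ell$.
- $B^\ell_{S,t}$ sets each coordinate in $S$ to $\ell$ independently with probability $t$.

Let $\sigma$ be uniform on $\{-1,1\}^M$, and let $S(\sigma)=\bigcup_{j:\sigma_j=1}G_j$. Take $\nu$ from Lemma B.2 with $s=1$, so that $\|\nu\|\le n/4$. Define
$$D_j^\ell=\frac2n\,\mathbb E_\sigma\left[\sigma_j\int B^\ell_{S(\sigma),t}\,d\nu(t)\right],\qquad H^\ell=\mathbb E_\sigma\int B^\ell_{S(\sigma),t}\,\frac{d|\nu|(t)}{\|\nu\|}.$$
The matrix $H^\ell$ is stochastic and does not depend on $j$. The rows of $D_j^\ell$ sum to zero, and entrywise
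$$|D_j^\ell|\le H^\ell/2. \tag{6}$$

**Effect on tests.** Fix a $k$-query test $A$ and a state $v$. Given $b\in\{0,1\}^m$, set the coordinates of $v$ marked by $b$ to $\ell$ and apply $A$. This is a $k$-query test of $b$, so Lemma B.2 applies to $t\mapsto(B^\ell_{S(\sigma),t}A)(v)$. The linear coefficient of this polynomial is
$$n\sum_{j':\sigma_{j'}=1}(U^\ell_{j'}A-A)(v).$$
Multiply by $2\sigma_j/n$ and average over $\sigma$. Since $\mathbb E[\sigma_j\mathbf 1\{\sigma_{j'}=1\}]=\frac12\mathbf 1\{j=j'\}$, we obtain
$$\big|(U_j^\ell A-A-D_j^\ell A)(v)\big|\le2\zeta\|\nu\|/n\le\zeta/2. \tag{7}$$

**Positivity.** Regard measures as row vectors, and fix $j$. Let $\mu_0=\chi_0$ be the point mass at the zero vector, and define
$$\mu_\ell=\mu_{\ell-1}H^\ell,\qquad \chi_\ell=\mu_\ell-\chi_{\ell-1}D_j^\ell.$$
Each $\mu_\ell$ is a distribution on $\{0,\dots,\ell\}^m$ that does not depend on $j$. Each $\chi_\ell$ has total mass one. If $0\le\chi_{\ell-1}\le2\mu_{\ell-1}$, then (6) gives $|\chi_{\ell-1}D_j^\ell|\le\mu_\ell$, and so $0\le\chi_\ell\le2\mu_\ell$. By induction, every $\chi_\ell$ is a distribution on $\{0,\dots,\ell\}^m$.

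**The distributions.** Set
$$P_0=\frac1{L+1}\sum_{\ell=0}^L\mu_\ell,\qquad P_j=\frac1{L+1}\left(\sum_{\ell=1}^L\chi_{\ell-1}U_j^\ell+\chi_L\right).$$
Under $\chi_{\ell-1}U_j^\ell$, one uniformly chosen coordinate in $G_j$ equals $\ell$ and all other coordinates are smaller. This proves (b). Substituting $\mu_\ell=\chi_\ell+\chi_{\ell-1}D_j^\ell$ gives
$$P_j-P_0=\frac1{L+1}\sum_{\ell=1}^L\chi_{\ell-1}\big(U_j^\ell-I-D_j^\ell\big),$$
and (a) follows from (7). $\square$

**Lemma B.4 (Two instances).** *Let $P_+$ and $P_-$ be distributions on $\{0,1\}^m$ with $P_+(0)=\alpha>0$, $P_-(0)=0$ and $T\|P_+-P_-\|_{(k)}\le1/2$. Then $\mathcal E_T(m,k)\ge\alpha/11$.*

*Proof.* Put $\delta=\alpha/(50m)$, and encode a bit vector $b$ coordinatewise:
$$h_1=\begin{cases}\delta&b_1=0,\\ \delta^3&b_1=1,\end{cases}\qquad h_i=\begin{cases}\delta^2&b_i=0,\\1&b_i=1\end{cases}\quad(i>1).$$
If $b=0$, then $h_i\le\delta h_1$ for all $i>1$. Otherwise $h_1\le\delta\max_ih_i$.

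Let $F_\pm$ be the two objectives, let $\bar p$ minimize $F_++F_-$, and write $\bar{\mathbb E}=(\mathbb E_++\mathbb E_-)/2$. First-order optimality gives $\bar{\mathbb E}[h_i/\langle\bar p,h\rangle]\le1$ for each $i$. Hence $Z=\max_ih_i/\langle\bar p,h\rangle$ has $\bar{\mathbb E}Z\le m$. The posterior at $\bar p$ satisfies $|q_1-\mathbf 1\{b=0\}|\le\delta Z$, so
$$\bar p_1\ge\bar{\mathbb E}q_1\ge\alpha/2-m\delta=0.48\alpha,\qquad \mathbb E_-q_1\le2m\delta=0.04\alpha.$$

Form $p'$ by dividing $\bar p_1$ by $e$ and renormalizing. Let $a=1-1/e$. Since $1-az\ge e^{-z}$ on $[0,1]$,
$$F_-(p')-F_-(\bar p)=\log(1-a\bar p_1)-\mathbb E_-\log(1-aq_1)\le-a\bar p_1+\mathbb E_-q_1\le-\alpha/4.$$
The two excess losses thus sum to at least $\alpha/4$ at $\bar p$. By the choice of $\bar p$, the same holds at every router.

By (5), the learner's two output distributions share mass at least $3/4$. Its two expected excess losses therefore sum to at least $3\alpha/16$, and one of them is at least $3\alpha/32\ge\alpha/11$. $\square$

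### B.3 Upper Bounds

**Theorem 4.2.** Use singleton blocks and $r=k$. Then $\gamma\to0$ as $T\to\infty$. Lemma B.1 with the polynomial (2) gives the upper bounds in (3), because $1/(1-e^{-z})\le1+1/z$.

For (4), write $\rho=\rho_{m,k}$. The values of $K_{m,k}$ sum to one, since $\mathbf 1_0-K_{m,k}$ is orthogonal to constants. Lemma 3.1 gives $K_{m,k}+\sqrt\rho\ge\mathbf 1_0$ pointwise. So
$$Q=\frac{K_{m,k}+\sqrt\rho}{1+m\sqrt\rho}$$
is a probability mass function of degree less than $k$, with $\log(1/Q(0))\le m\sqrt\rho$. Apply Lemma B.1 again.

**Theorem 4.1.** We use blocks to reduce the size of the weights, as in degree–weight tradeoffs for polynomials (Servedio et al., 2012). Take
$$r=\min\{k,\lceil(\log T)/48\rceil\}.$$
Use $n=\lceil m/\lfloor k/r\rfloor\rceil$ blocks of size at most $\lfloor k/r\rfloor$. Then $r\le n\le4mr/k$, and the estimator evaluates at most $k$ documents. For the polynomial (2),
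$$\log\frac1{Q(0)}\le\Lambda\left(\frac{kr}{16m}\right)\le\Lambda(z),\qquad z=\frac{\kappa}{768}.$$
Also $V^2=2^{16r}\le2^{16}T^{1/4}$. With $C_0=2^{34}$, this gives $\gamma\le T^{-1/12}\le1/2$. Since $\kappa\le\log T$, we also have $\gamma\le e^{-z}$.

For every $u>0$,
$$\Lambda(u/2)-\Lambda(u)=\log(1+e^{-u/2})\ge e^{-u}\log2.$$
Applying this six times and using Lemma B.1,
$$\mathcal E_T\le\Lambda(z)+4e^{-z}\le\Lambda(z/64).\qquad\square$$

### B.4 Lower Bounds

**Excess loss from Lemma B.3.** Fix $\delta\in(0,1)$ and encode a state $v$ as $h_i=\delta^{L-v_i}$. Put $\omega=1/(L+1)$. When computing excess losses we may divide $h$ by its largest coordinate.

After this division, the loss of any router $p$ is nonnegative under $P_j''$. Under $P_j'$ it is at least
$$-\frac1n\sum_{i\in G_j}\log(p_i+\delta)\ge\log n-\log(p(G_j)+n\delta).$$
The router $(1-\omega)\operatorname{Unif}(G_j)+\omega\operatorname{Unif}([m])$ has loss at most $\log(n/(1-\omega))$ under $P_j'$, and at most $\log(m/\omega)$ under $P_j''$. The excess loss of $p$ under $P_j$ is therefore at least
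$$-(1-\omega)\log(p(G_j)+n\delta)-\omega\log m-\mathrm H(\omega), \tag{8}$$
where $\mathrm H$ is the binary entropy.

The groups are disjoint, so (5) gives $\frac1M\sum_j\mathbb E_{P_j}\hat p(G_j)\le1/M+T\zeta$. Average (8) over $j$ and the learner's output, and apply Jensen's inequality. Letting $L\to\infty$ and $\delta\to0$ yields
$$\mathcal E_T\ge-\log(1/M+T\zeta). \tag{9}$$
Taking $L=\lceil\log m\rceil$ and $\delta=1/m$ instead loses only an additive constant. Log-likelihoods of size $O(\log^2m)$ thus suffice for this bound.

**Theorem 4.2.** With $r=k$ we have $n=8k^2$ and $\zeta=0$, so (9) gives the lower bound in (3). That bound is trivial when $m<8k^2$.

For (4), define a signed measure $\psi$ on $\{0,1\}^m$ by spreading mass $(\mathbf 1_0-K_{m+1,k+1})(u)$ uniformly over the vectors of Hamming weight $u$. A $k$-query test is a multilinear polynomial of degree at most $k$, so its average over weight $u$ is a polynomial in $u$ of degree at most $k$. Thus $\|\psi\|_{(k)}=0$, and in particular $\psi$ has mass zero.

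Write $\rho'=\rho_{m+1,k+1}$. Lemma 3.1 gives $\psi(0)=\rho'$ and $\|\psi\|\le\sqrt{(m+1)\rho'}$. Moreover,
$$\frac{\rho'}{\rho_{m,k}}=\frac{m^2}{(m+k)(m+k+1)}\ge\frac14.$$
For every $T$, the normalized positive and negative parts of $\psi$ satisfy Lemma B.4 with
$$\alpha=2\psi(0)/\|\psi\|\ge\sqrt{\rho_{m,k}/(m+1)}.$$
This proves (4). The final claim follows from $\log\rho_{m,k}=-(1+o(1))k^2/m$ when $k/m\to0$. $\square$

**Theorem 4.1.** Let $T\ge m$ and $r=\min\{k,\lceil2\log_2T\rceil\}$. Then $T\zeta\le1/m$, $\beta\le44kr$ and $kr/m\le5\kappa$. Put $\kappa_0=1/3520$.

*Small $\kappa$.* If $\kappa\le\kappa_0$, then $n\le440\kappa m\le m$ and $M\ge1/(880\kappa)$. By (9),
$$\mathcal E_T\ge\log\frac M2\ge\log\frac{2\kappa_0}\kappa\ge\log\left(1+\frac{\kappa_0}\kappa\right)\ge\Lambda(\kappa/\kappa_0).$$

*Large $\kappa$.* We construct a pair for Lemma B.4 with
$$\|P_+-P_-\|_{(k)}\le\zeta,\qquad \alpha\ge\tfrac14\,2^{-163^2kr/m}. \tag{10}$$
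Let $s=\lceil163kr/m\rceil$. There are three cases.

**Case 1: $s\le r$.** The measure $\nu$ from Lemma B.2 satisfies
$$\frac{\|\nu\|}{\binom ms}\le(44kr)^s\left(\frac e{2s}\right)^{2s}\left(\frac sm\right)^s=\left(\frac{11e^2kr}{sm}\right)^s\le\frac12.$$
Let $\mathsf U_u$ be the uniform distribution on vectors of weight $u$, and define
$$\psi=\sum_{u=0}^s(-1)^u\binom su\mathsf U_u-(-1)^s\binom ms^{-1}\int\operatorname{Law}(b_{[m],t})\,d\nu(t).$$
For a test $A$, write $A_u=\int A\,d\mathsf U_u$. Then $\mathbb EA(b_{[m],t})=\sum_u\binom mut^u(1-t)^{m-u}A_u$, and the coefficient of $t^s$ is
$$a_s=\binom ms\sum_{u=0}^s(-1)^{s-u}\binom suA_u.$$
Lemma B.2 therefore gives $\|\psi\|_{(k)}\le\zeta/2$. Also, $\psi$ has mass zero, $\psi(0)\ge1/2$ and $1\le\|\psi\|\le2^{s+1}$. Its normalized positive and negative parts satisfy (10), with $\alpha\ge2^{-s-1}$.

**Case 2: $s>r=k$.** Here $m<163k$. Let $P_+$ and $P_-$ be uniform on the vectors of even and odd weight. Since $k<m$, no $k$-query test distinguishes them. We have $\alpha=2^{1-m}$ and $m\le163^2kr/m$, so (10) holds.

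**Case 3: $s>r$ and $r<k$.** Again $m<163k$. Let $P_-$ be a point mass at a nonzero vector. Obtain $P_+$ by moving mass $\alpha=2^{-r-1}$ to zero. Since $r\le163kr/m$, (10) holds.

Lemma B.4 now gives $\mathcal E_T\ge e^{-C_1\kappa}/44$ for an absolute constant $C_1$. We have $\Lambda(z)\le2e^{-z}$ for $z\ge1$. So a sufficiently large absolute constant $C\ge1/\kappa_0$ gives $\mathcal E_T\ge\Lambda(C\kappa)$ for $\kappa\ge\kappa_0$ as well. $\square$

**Corollary 4.3.** Apply Lemma B.3 with $r=k$, so that $M\ge2$, and encode states as above. Use the instances $0.98P_1+0.02P_2$ and $0.02P_1+0.98P_2$. Give the documents in $G_1$ logit $\theta$ and all others logit zero, with $|\theta|\le\log(100m)$. Then
$$F'(\theta)=p_\theta(G_1)-\mathbb Eq(G_1).$$
Choose $L$ large and $\delta$ small. Throughout the interval, $\mathbb Eq(G_1)$ then lies in $[0.97,0.99]$ for the first instance and in $[0.01,0.03]$ for the second.

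The function $p_\theta(G_1)$ runs from below $0.01$ to above $0.99$, so both derivatives have a zero in the interval. At every $\theta$ they differ by at least $0.94$, so the mean of their squares exceeds $1/5$. By (5), the learner's output has the same distribution under both instances. $\square$

## Appendix C Three Evaluations

We prove Proposition 5.1. The upper bound is (3), because $1-\rho_{m,2}=(4m-2)/(m(m+1))$. For the lower bound we first construct rankings, then turn them into likelihoods.

**Rankings.** Let $G\subseteq[m]$ have four elements. Place a uniformly chosen element of $G$ at position $0$ and the other three at $2/3$. Give all remaining documents independent uniform positions in $[0,1]$. Rank by increasing position, breaking ties uniformly.

Every triple of documents is then ordered uniformly.

- If the triple has zero or three elements of $G$, this follows by symmetry.
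- If it has one, that element's position $X$ satisfies $\mathbb EX^2=\mathbb E(1-X)^2=1/3$. The element is therefore first, second or third with equal probability. The other two are exchangeable.
- If it has two, their positions satisfy $\mathbb E\min(X,X')=1/3$ and $\max(X,X')=2/3$. The remaining element is therefore first, second or third with equal probability. The two elements of $G$ are exchangeable.

**Likelihoods.** We use a Ramsey argument to make values reveal almost nothing beyond their order, as in Moran et al. (1985) and Gravin et al. (2023).

Fix $\xi>0$. Let $\mu$ range over distributions on increasing $m$-tuples $z$ in $[Z]$. For a triple $I\subseteq[m]$, let $\mu_I$ be the law of $z_I$, and put $I_0=\{1,2,3\}$. The minimax theorem gives
$$\min_\mu\sum_I\|\mu_I-\mu_{I_0}\|=\max_{(f_I)}\min_z\sum_I\big(f_I(z_I)-f_I(z_{I_0})\big),$$
where each $f_I$ maps triples in $[Z]$ to $[-1,1]$.

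Color each triple $w\subseteq[Z]$ by the vector $(f_I(w))_I$, rounded down to multiples of $\xi/\binom m3$. The number of colors does not depend on $Z$. For large $Z$, Ramsey's theorem provides an $m$-element set all of whose triples have the same color. The right side is then at most $\xi$. Fix $\mu$ attaining the minimum on the left.

Draw $z\sim\mu$ independently of the ranking, and let $P_G$ be the law of $h_i=\delta^{z_{\operatorname{rank}(i)}}$. On any three documents, $P_G$ is within $\xi$ in $\ell_1$ of the law obtained by assigning a sample from $\mu_{I_0}$ in uniformly random order. That law does not depend on $G$.

We may assume that a decision tree always reads exactly three coordinates. Grouping its leaves by the triple read gives $\|P_G-P_{G'}\|_{(3)}\le2\binom m3\xi$ for all $G$ and $G'$.

**Excess loss.** Under $P_G$, the best document is uniform on $G$ and exceeds every other by a factor of at least $1/\delta$. Comparing with $\operatorname{Unif}(G)$ as in (8), the excess loss of $p$ is at least $-\log(p(G)+4\delta)$. Averaging over $G$ and applying (5) and Jensen's inequality gives
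$$\mathcal E_T(m,3)\ge-\log\left(\frac4m+2T\binom m3\xi+4\delta\right).$$
For each fixed $T$, let $\xi,\delta\to0$. Then $\mathcal E_T(m,3)\ge\log(m/4)$ for every $T$, which proves the proposition. $\square$
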